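# Sharp Bias Bounds for Asymmetric Fractional Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient noise caused by Gaussian noise injections has been modelled by asymmetric $\alpha$-stable noise. Under such noise the Gibbs measure is stationary for a non-local drift, which is approximated on $2K+1$ nodes of spacing $h$. Camuto et al. (2021) bounded the resulting bias by $O(h+1/(hK))$ in one dimension, assuming ergodicity. We determine the order of this bias in total variation, with assumptions on the loss alone and $K$ at most polynomial in $1/h$. In one dimension, for a loss growing like $|x|^q$, the bias lies between $c(h+e^{-C(hK)^q})$ and $C(h+e^{-c(hK)^q})$. In higher dimensions it is $O(h+(hK)^{-\alpha})$, and neither exponent can be improved, even for quadratic losses. Different weights on the same nodes remove the first-order term, and give a bias $O(e^{-cK})$ for polynomial losses on the line. Finally, a randomised drift using two evaluations of the loss per step has no asymptotic bias in any dimension.

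## 1 Introduction

Gaussian noise injections regularise a neural network by perturbing its activations during training. Camuto et al. (2021) argued that they make the gradient noise skewed and heavy-tailed, and modelled training by a stochastic differential equation (SDE) driven by asymmetric stable noise. The stationary law of this SDE differs from the Gibbs measure of the loss.

To measure the difference, they constructed a fractional drift that restores the Gibbs measure, and studied its finite-difference approximations. Their main theorem bounds the asymptotic weak error by $O(h+1/(hK))$. It extends the bound $O(h^2+1/(hK))$ of Şimşekli (2017), which concerns centred differences and symmetric noise. With the best choice of $h$, these rates are $K^{-1/2}$ and $K^{-2/3}$. Both proofs are one-dimensional and assume geometric ergodicity, and neither comes with a lower bound.

We know of no later improvement of these bounds. Huang, Majka and Wang (2021) proved ergodicity for the exact drift, with isotropic noise and radial losses, and left discretisation open. Aloui et al. (2026) added a learned acceptance step, without a bound on the stationary error. Deng et al. (2023, 2024) and Liu et al. (2026) keep the drift fixed and show that the distance to the Brownian stationary law has order $2-\alpha$.

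Here we fix $\alpha$ and find the dependence on $h$ and $K$. The truncation error is exponentially small on the line, but can be polynomial in the plane. We then reduce the bias by changing the weights, and remove it by choosing the node at random.

## 2 Background

**Stable processes.** Fix $\alpha\in(1,2)$ and $\theta\in(-1,1)^d$. Put $\beta=2-\alpha$ and $c_\beta=1/(2\cos(\beta\pi/2))$. Let $L_t$ be the Lévy process with independent coordinates such that $L_1^i\sim\mathcal S_\alpha(1,\theta_i,0)$. Define
$$\kappa_i(z)=\frac{c_\beta}{\Gamma(\beta)}(1+\theta_i\operatorname{sgn}z)|z|^{\beta-1},\qquad \hat\kappa_i(\xi)=c_\beta\sum_\pm(1\pm\theta_i)(\pm\mathrm i\xi)^{-\beta}.$$
The second function is the Fourier transform of the first, with the convention $\hat\psi(\xi)=\int e^{-\mathrm i\xi z}\psi(z)dz$. The generator of $L$ is
$$\mathcal AF(x)=\sum_i\int\big(F(x+z\mathbf e_i)-F(x)-z\,\partial_iF(x)\big)\kappa_i''(z)\,dz .$$
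We omit $i$ when working with one coordinate.

**Asymmetric fractional Langevin dynamics.** For a loss $f$ and noise level $\varepsilon$, let $U=\varepsilon^{-\alpha}f$, shifted so that $\varphi=e^{-U}$ is the density of the Gibbs measure $\pi$. Rescaling time by $\varepsilon^\alpha$ reduces everything to $\varepsilon=1$, which we assume. The drift of Camuto et al. (2021) is $b=J/\varphi$, where
$$J_i(x)=\int\kappa_i(z)\,\partial_i\varphi(x-z\mathbf e_i)\,dz=\int\kappa_i'(z)\big(\varphi(x-z\mathbf e_i)-\varphi(x)\big)dz. \tag{2.1}$$
The second form follows by integration by parts. One more integration by parts gives $\operatorname{div}J=\mathcal A^*\varphi$.

**The class of losses.** Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 2.1.** *There are an integer $s\ge5$ and constants $q\ge1$ and $a,A>0$ such that $U\in C^s$ and*
$$x\cdot\nabla U(x)\ge a|x|^q-A,\qquad |\nabla^lU(x)|\le A\langle x\rangle^{q-1}\quad(1\le l\le s). \tag{2.2}$$
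*If $d\ge2$, then in addition $q=2$, $|\nabla^lU|\le A$ for $2\le l\le s$, and*
$$z\big(\partial_iU(x+z\mathbf e_i)-\partial_iU(x)\big)\ge az^2-A\qquad\text{for all }x,z,i.$$

This assumption is in force throughout. On the line it covers every confining polynomial, including the quartic double well. In any dimension it covers weight decay plus a possibly non-convex loss with bounded derivatives of orders $1,\dots,s$. It implies $|\nabla^l\varphi|\le Ce^{-c|x|^q}$ for $l\le s$.

Positive constants $c,C$ may depend on $d,\alpha,\theta,U,s$ and the family of weights, but never on $h$ or $K$. Set $v(x)=\langle x\rangle$ if $q>1$, and $v=1$ if $q=1$. We use the norms
$$\|\mu\|=\sup_{|g|\le1}|\mu(g)|,\qquad \|\mu\|_v=\sup_{|g|\le v}|\mu(g)|.$$

## 3 The Effect of Discretising the Drift

We consider the drifts $b_{h,K}=J_{h,K}/\varphi$, where
$$(J_{h,K})_i(x)=h^\beta\sum_{|k|\le K}\omega_{i,k}\,\partial_i\varphi(x-kh\mathbf e_i),\qquad \omega_{i,k}=\frac1{2\pi}\int_{-\pi}^{\pi}\Omega_i(\xi)e^{\mathrm ik\xi}d\xi .$$
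Two choices of the $2\pi$-periodic symbol $\Omega$ are used.

- The *Grünwald–Letnikov* (GL) weights have $\Omega(\xi)=c_\beta\sum_\pm(1\pm\theta)(1-e^{\mp\mathrm i\xi})^{-\beta}$. Thus $\omega_0=2c_\beta$, and $\omega_k=c_\beta(1+\theta\operatorname{sgn}k)\frac{\Gamma(|k|+\beta)}{\Gamma(\beta)\,|k|!}$ for $k\ne0$. This is the scheme of Camuto et al. (2021), with two misprints corrected (Appendix A).
- The *band-limited* (BL) weights have $\Omega=m\hat\kappa$ on $[-\pi,\pi]$. Here $m\in C_c^\infty((-3,3))$ is fixed, even and equal to $1$ on $[-2,2]$. They are a smoothed variant of the spectral weights of Huang and Oberman (2016) and Huang and Wang (2017).

Write $R=hK$. We call $(h,K)$ *admissible* if
$$0<h\le h_0,\qquad R\ge R_0,\qquad K\le h^{3-s},$$
where $h_0$ is a small constant and $R_0$ a large one. For every $s\geq 5$ this includes $K\le h^{-2}$, the scale that optimises the earlier bound.

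**The tails of the drift.** For $d=1$, put $y_1(x)=x$ and $u=U-U(0)$. For $d\ge2$, choose a minimiser $x^*$ of $U$ on each line parallel to $\mathbf e_i$. Write $x=x^*+y_i(x)\mathbf e_i$ and $u(y)=U(x^*+y\mathbf e_i)-U(x^*)$.

Every such *profile* $u$ vanishes at $0$ and satisfies (2.2) with the same constants. With $\psi=e^{-u}$, the $i$-th coordinate of $b_{h,K}(x)$ is $j(y_i)/\psi(y_i)$, where
$$j(y)=h^\beta\sum_{|k|\le K}\omega_k\psi'(y-kh).$$

**Lemma 3.1.** *There are constants $r_0\le r_1$ such that the following hold for every profile, every admissible pair and $l=0,1,2$. The mirror statements hold for $y<0$.*

*(a) $|j^{(l)}|\le C$ everywhere.*

*(b) $-j(y)\ge cy^{-\alpha}$ for $r_1\le y\le R+r_0$.*

*(c) $-j(y)\ge c\psi(y-R/2)$ and $|j^{(l)}(y)|\le Cy^{l(q-1)}|j(y)|$ for $y\ge R+r_0$.*

The drift therefore points inwards far from the origin, uniformly in $h$ and $K$. This takes the place of an ergodicity assumption.

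**The error in the flux.** Let $E=J_{h,K}-J$. Split it as $E=E^\infty-\tau$, where $E^\infty=J_{h,\infty}-J$ and $\tau$ collects the terms with $|k|>K$. Define
$$\mathcal E=h\quad\text{(GL)},\qquad \mathcal E=Kh^{s-\alpha}\quad\text{(BL)}.$$

**Lemma 3.2.** *For admissible pairs, $|E^\infty|\le Ch$ everywhere, $|\tau|\le Ce^{-cR^q}$ on $\{|x|\le R/2\}$, and*
$$\int_{|x|\le R/2}\big(|E|+|\operatorname{div}E|\big)dx\le C\big(\mathcal E+e^{-cR^q}\big).$$
*For GL weights, $E^\infty/h$ converges uniformly as $h\to0$ to a field $E^*$ with $\operatorname{div}E^*\not\equiv0$. For BL weights, $d=1$ and $U$ a polynomial of degree $q$, one may replace $\mathcal E$ by $R\exp(-ch^{-q/(q-1)})$.*

## 4 The Bias of the Discretised Dynamics

Take positive step sizes $\eta_n\to0$ with $H_N=\sum_{n\le N}\eta_n\to\infty$, and independent copies $\Delta L_n$ of $L_1$. We study
$$w_n=w_{n-1}+\eta_nB_n+\eta_n^{1/\alpha}\Delta L_n,\qquad \tilde\nu_N(g)=\frac1{H_N}\sum_{n=1}^N\eta_ng(w_n). \tag{4.1}$$
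In the *grid scheme*, $B_n$ is $b_{h,K}(w_{n-1})$ with each coordinate clipped at $\pm\eta_n^{-1/4}v(w_{n-1})$. Limiting the drift is a standard precaution when it grows superlinearly (Roberts and Tweedie, 1996; Hutzenthaler et al., 2012). The clipping vanishes in the limit, and for $q=1$ it can be omitted.

The analysis has three steps. We show that an approximately stationary density is close to the invariant law. We identify that law with the limit of (4.1). We then construct an accurate approximately stationary density.

In the next two propositions, $\tilde b$ is either an admissible $b_{h,K}$ or the exact drift $b$. In the latter case $R\ge R_0$ is arbitrary. The associated SDE and generator are
$$dX_t=\tilde b(X_t)\,dt+dL_t,\qquad \mathcal L=\mathcal A+\tilde b\cdot\nabla. \tag{4.2}$$

**Proposition 4.1.** *The SDE (4.2) does not explode and has at most one invariant law. If $\tilde\pi$ is such a law and $p\in C_c^2$, then*
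$$\Big\|p-\Big(\int p\Big)\tilde\pi\Big\|_v\le C\int\big|\mathcal A^*p-\operatorname{div}(\tilde bp)\big|\Big(1+\frac{|x|}R\Big)dx .$$

Let $V=\langle x\rangle$ if $d=1$, and $V=(1+U-\min U)^{1/2}$ if $d\ge2$. In both cases $V\asymp\langle x\rangle$, $|\nabla V|\le C$ and $|\nabla^2V|\le C/V$.

**Proposition 4.2.** *In (4.1), suppose that either $B_n$ is a function of $w_{n-1}$ and $\bar v=v$, or $B_n$ also depends on fresh independent randomness and $\bar v=1$. Let $\bar B_n(w_{n-1})$ be its conditional mean. Assume that:*

*(i) $|B_n|\le C\eta_n^{-1/4}\bar v(w_{n-1})$ for all large $n$;*

*(ii) $\bar B_n\cdot\nabla V\le-c\bar v$ outside a fixed ball, for all large $n$;*

*(iii) on each compact set, $\bar B_n=\tilde b$ for all large $n$.*

*Then (4.2) has an invariant law $\tilde\pi$. Almost surely, $\tilde\nu_N(g)\to\tilde\pi(g)$ for every continuous $g$ with $g/\bar v$ bounded.*

Our main result is the following.

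**Theorem 4.1.** *Let $(h,K)$ be admissible, with either family of weights. The SDE with drift $b_{h,K}$ has a unique invariant law $\pi_{h,K}$. Almost surely, for every continuous $g$ with $|g|\le v$, the averages of the grid scheme converge to $\pi_{h,K}(g)$, and*
$$\Big|\pi(g)-\lim_{N\to\infty}\tilde\nu_N(g)\Big|\le\|\pi_{h,K}-\pi\|_v\le
\begin{cases}C\big(\mathcal E+e^{-c(hK)^q}\big),&d=1,\\[2pt] C\big(\mathcal E+(hK)^{-\alpha}\big),&d\ge2.\end{cases}$$

For GL weights this improves the term $1/(hK)$ of Camuto et al. (2021), and it holds in every dimension. No derivative of $g$ is needed, and for $q>1$ every Lipschitz $g$ is covered. The next theorem shows that the orders are correct.

**Theorem 4.2.** *Let $(h,K)$ be admissible.*

*(a) If $d=1$, then for every loss and both families, $\|\pi_{h,K}-\pi\|\ge ce^{-C(hK)^q}$. For GL weights,*
$$\|\pi_{h,K}-\pi\|\ge c\big(h+e^{-C(hK)^q}\big).$$

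*(b) If $d\ge2$ and $\delta>0$, there is a positive definite quadratic loss such that, for both families, $\|\pi_{h,K}-\pi\|\ge c(hK)^{-\alpha-\delta}$. For this loss and GL weights,*
$$\|\pi_{h,K}-\pi\|\ge c\big(h+(hK)^{-\alpha-\delta}\big).$$

The difference between dimensions has a simple explanation. Jumps longer than $R$ occur at a rate of order $R^{-\alpha}$. On the line, the process returns from such a jump very quickly, along the only available route. In the plane, the truncated drift can bring it back along a different route from the exact drift, and this displaces mass.

**Corollary 4.1.** *For large $K$ and a suitable admissible $h$, the bias $\|\pi_{h,K}-\pi\|_v$ is at most a constant times the following.*

| Setting | GL weights | BL weights |
|---|---|---|
| $d=1$ | $(\log K)^{1/q}/K$ | $e^{-cK}$, if $U$ is a polynomial |
| $d\ge2$ | $K^{-\alpha/(\alpha+1)}$ | $K^{-\alpha+\delta}$ for any $\delta>0$, if $s$ is large enough |

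*Among admissible $h$, the GL rate for $d=1$ is optimal for every loss. The exponents $\alpha/(\alpha+1)$ and $\alpha$ for $d\ge2$ are optimal over the class of quadratic losses.*

### 4.1 Removing the Bias

The second form of (2.1) is an average of finite differences. It can therefore be estimated without bias, in the spirit of stochastic gradient Langevin dynamics (Welling and Teh, 2011). For compound Poisson noise, the possibility of a Monte Carlo drift is noted by Behme and Lütke Schwienhorst (2025).

Let $c_*=\int|\kappa_i'(z)|(1\wedge|z|)dz$, which is finite and does not depend on $i$. Draw $I$ uniformly from $\{1,\dots,d\}$, and then $Z$ with density $|\kappa_I'(z)|(1\wedge|z|)/c_*$. Set
$$\hat b(x)=-d\,c_*\frac{\operatorname{sgn}Z}{1\wedge|Z|}\Big(e^{U(x)-U(x-Z\mathbf e_I)}-1\Big)\mathbf e_I .$$

**Theorem 4.3.** *The Gibbs measure is the unique invariant law of (4.2) with $\tilde b=b$. Let $B_n$ in (4.1) be $\hat b(w_{n-1})$, drawn afresh at each step and clipped at $\pm\eta_n^{-1/4}$. Then, almost surely,*
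$$\lim_{N\to\infty}\tilde\nu_N(g)=\pi(g)\qquad\text{for every bounded continuous }g.$$

Each step evaluates the loss at two points, whatever the dimension. The noise is unchanged and no step is rejected.

## 5 Conclusion

The bias of the Grünwald–Letnikov scheme is of first order in $h$. Its truncation error is exponentially small in one dimension and has worst-case exponent $\alpha$ in higher dimensions. Band-limited weights remove the first-order term, and a random node removes both terms.

These results concern the limit $N\to\infty$, and we have not tracked how the constants depend on the dimension or the noise parameters. They do not cover plain gradient dynamics ($K=0$), or $K\to\infty$ at fixed $h$.

# Supplementary Document

Appendix A compares our setting with that of Camuto et al. (2021). Appendix B contains the proofs.

## A Overview of the Assumptions

- **The earlier hypotheses.** Their Lyapunov condition forces $|b(x)|\le C\langle x\rangle$, while their tail condition asks that $\varphi'$ decay exponentially. Under exponential decay, (2.1) gives $J(x)\sim\kappa'(x)$ as $|x|\to\infty$. Hence $|b|\asymp|x|^{-\alpha}/\varphi$ grows at least exponentially, and the two conditions are incompatible. We use neither. Huang, Majka and Wang (2021) found the same growth for isotropic noise.
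- **The GL weights.** We use the Taylor coefficients of $(1-z)^{-\beta}$, as their Fourier argument requires. Their printed formula has an extra factor $(-1)^k$. We count the central node once for each one-sided sum, as their appendix does. Their main text counts it only once in total.
- **The upper limit on $K$.** Lemma 3.1(b) needs some restriction of this kind. For $d=1$ and fixed $h$, (B.1) below gives
$$J_{h,\infty}(x)=\kappa(x)\,h\sum_{k\in\mathbb Z}\varphi'(x-kh)+O(|x|^{-\alpha}).$$
The sum is periodic with mean zero. Unless it vanishes identically, the untruncated drift points outwards at arbitrarily distant points.

## B Postponed Proofs

We decrease $h_0$ and increase $R_0$ finitely many times without comment.

### B.1 Proof of Lemma 3.1

Both families satisfy
$$|\omega_k-\kappa(k)|\le C|k|^{-\alpha}\qquad(k\ne0). \tag{B.1}$$
For GL weights this is Stirling's formula. For BL weights, $\omega_k=(\kappa*\check m)(k)$, where the inverse Fourier transform $\check m$ is a Schwartz function of integral one. Then (B.1) follows from $|\kappa(k-z)-\kappa(k)|\le C|z||k|^{-\alpha}$ for $|z|\le|k|/2$. Note also that $h^\beta\kappa(k)=h\kappa(kh)$.

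Put $G(z)=|z|^{q-1}\psi(z)$. By (2.2) there is $r_0\ge1$ such that, for $|z|\ge r_0$ and $l\le2$,
$$-\operatorname{sgn}(z)\psi'(z)\asymp G(z),\qquad \operatorname{sgn}(z)(\log G)'(z)\le-c,\qquad|\psi^{(l+1)}(z)|\le C|z|^{l(q-1)}G(z). \tag{B.2}$$

**(a)** The weights $h^\beta|\omega_k|$ with $|kh|\le1$ have a bounded sum. The others are at most $Ch$ each, and $h\sum_k|\psi^{(l+1)}(y-kh)|\le C$.

**(b)** Let $\bar j(y)=h\sum_{0<|k|\le K}\kappa(kh)\psi'(y-kh)$. Use (B.1) and split the sum at $|kh|=y/2$ to get
$$|j-\bar j|\le Ch^\beta\sum_k\langle k\rangle^{-\alpha}|\psi'(y-kh)|\le C\big(h^\beta e^{-cy}+hy^{-\alpha}\big)\le Ch^\beta y^{-\alpha}.$$

Define $P(z)=h\sum_{n\ge0}\psi'(z+nh)$. Since $|P+\psi|\le h\|\psi''\|_{L^1}$, we have $P\le-c$ on $[-r_0,r_0]$. For $z\ge r_0$ we have $-Ce^{-cz}\le P(z)\le0$. For $z\le-r_0$ the omitted terms with $n<0$ are positive, so Poisson summation gives
$$P(z)\le h\sum_{n\in\mathbb Z}\psi'(z+nh)\le\sum_{n\ne0}\big|\widehat{\psi'}(2\pi n/h)\big|\le Ch^{s-1}.$$

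Take $r_1\ge2r_0$ and $k_1=\lceil y/(2h)\rceil\le K$. The terms of $\bar j$ with $k<k_1$ are negative. Drop them and sum by parts:
$$\bar j(y)\le\kappa(R)P(y-R)+\sum_{k=k_1}^{K-1}\big[\kappa(kh)-\kappa(kh+h)\big]P(y-kh)+Ce^{-cy}.$$
The coefficients of $P$ are positive and sum to $\kappa(k_1h)\le Cy^{1-\alpha}$.

The coefficients attached to nodes in $[-r_0,r_0]$ sum to at least $cy^{-\alpha}$. Indeed, if $y-R\ge-r_0$, then $\kappa(R)$ is one of them and $R\le2y$. Otherwise every $k$ with $|y-kh|\le r_0$ occurs in the sum, with a coefficient of at least $chy^{-\alpha}$.

Admissibility gives $h^{s-1}y\le2h^sK\le2h^3$. Therefore
$$j(y)\le\big(-c+Ch^3+Ch^\beta\big)y^{-\alpha}+Ce^{-cy}.$$
This proves (b) for large $r_1$ and small $h_0$.

**(c)** All nodes now lie in $[r_0,2y]$. By (B.1), there is a fixed $k_0$ with $\omega_k\asymp\kappa(k)$ for $|k|\ge k_0$. Put
$$\Sigma=h^\beta\sum_{k_0\le|k|\le K}\kappa(k)G(y-kh).$$
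Since $G$ decreases, the terms with $R/2\le kh\le R$ give $\Sigma\ge cG(y-R/2)$. The terms of $j$ with $|k|<k_0$ are bounded in total by $Ch^\beta G(y-R/2)\le Ch^\beta\Sigma$. By (B.2), it follows that $-j\asymp\Sigma$ and $|j^{(l)}|\le Cy^{l(q-1)}\Sigma$. ∎

### B.2 Proof of Lemma 3.2

Fix $i$ and the remaining coordinates $x'$. In this proof $\psi$ denotes $\varphi$ as a function of $y=x_i$. Every bound below carries a factor $e^{-c|x'|^q}$, which we suppress and integrate at the end. We have $|\hat\psi|+|\partial_\xi\hat\psi|\le C\langle\xi\rangle^{-s}$.

For $|y|\le R/2$, the nodes in $\tau_i$ have modulus at least $R/2$ and weights at most $Ch$. Hence $|\tau_i|+|\partial_i\tau_i|\le Ce^{-cR^q}$ there.

Next,
$$E_i^\infty=\frac1{2\pi}\int h^\beta(\Omega-\hat\kappa)(h\xi)\,\mathrm i\xi\,\hat\psi(\xi)e^{\mathrm i\xi y}d\xi .$$
This formula is justified by the $L^1$ convergence of the Fejér means of $\Omega$. Insert the factors $m(2h\xi)$ and $1-m(2h\xi)$ to write $E_i^\infty=E^{\rm lo}+E^{\rm hi}$.

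Since $\Omega$ is periodic and locally integrable, the substitution $\zeta=h\xi$ gives
$$|E^{\rm hi}|+|\partial_yE^{\rm hi}|\le Ch^{\beta+s-3}\int_{|\zeta|\ge1}\big(|\Omega(\zeta)|+1\big)|\zeta|^{2-s}d\zeta\le Ch^{s-1-\alpha}. \tag{B.3}$$
The integral of this bound over $|y|\le R/2$ is at most $CKh^{s-\alpha}\le Ch$.

For BL weights, $E^{\rm lo}=0$. For GL weights, let $M_h(\xi)=h^\beta m(2h\xi)(\Omega-\hat\kappa)(h\xi)$. The analytic expansion $(z/(1-e^{-z}))^\beta=1+\beta z/2+O(z^2)$ gives
$$|M_h|\le Ch|\xi|^{1-\beta},\qquad|M_h'|\le Ch|\xi|^{-\beta},$$
$$\frac{M_h(\xi)}h\to\lambda_i(\xi):=\frac\beta2|\xi|^{1-\beta}\Big(\tan\frac{\beta\pi}2+\mathrm i\theta_i\operatorname{sgn}\xi\Big).$$
Thus $|E^{\rm lo}|\le Ch$, and $\xi^lM_h\hat\psi$ has $H^1$ norm at most $Ch$ for $l=1,2$. The inequality $\|F\|_{L^1}\le C\|\hat F\|_{H^1}$ yields $\|E^{\rm lo}\|_{W^{1,1}}\le Ch$. This proves the stated bounds.

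By dominated convergence and (B.3), $E^\infty/h\to E^*$ uniformly. The Fourier transform of $\operatorname{div}E^*$ is $-\hat\varphi(\xi)\sum_i\xi_i^2\lambda_i(\xi_i)$. It is non-zero for small $\xi\ne0$, because the sum has positive real part.

Finally, let $U$ be a polynomial of degree $q$ on the line. Then $\operatorname{Re}U(x+\mathrm iz)\ge c|x|^q-C|z|^q-C$. Shifting the contour and optimising over $z$ gives $|\hat\varphi(\xi)|\le C\exp(-c|\xi|^{q/(q-1)})$. The right side of (B.3) may then be replaced by $C\exp(-ch^{-q/(q-1)})$. ∎

### B.3 Proof of Proposition 4.1

We combine a Lyapunov function with a local coupling (see Meyn and Tweedie, 1993). The result is then used as in the Poisson-equation method of Mattingly et al. (2010).

**Step 1: confinement.** By Lemma 3.1, $(b_{h,K})_i$ is uniformly bounded when $y_i$ is bounded, and
$$-\operatorname{sgn}(y_i)(b_{h,K})_i\ge c\exp\big(c\min(|y_i|,R)|y_i|^{q-1}\big)\qquad(|y_i|\ge r_1). \tag{B.4}$$
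For large $|x|$, the function $V$ has three properties:

- (V1) $|\partial_iV|\le C_r/V$ whenever $|y_i|\le r$;
- (V2) $\partial_iV$ has the sign of $y_i$ whenever $|y_i|\ge r_0$;
- (V3) for some $i$, both $|y_i|\ge c|x|$ and $|\partial_iV|\ge c$.

These are immediate for $d=1$. For $d\ge2$ they follow from $\nabla V=\nabla U/(2V)$, $|\partial_iU|\le A|y_i|$ and $|\nabla U|\ge c|x|$.

Hence $\tilde b$ is uniformly bounded on each compact set, and outside a fixed ball
$$\tilde b\cdot\nabla V\le-c\exp\big(c\min(|x|,R)|x|^{q-1}\big). \tag{B.5}$$
For $\tilde b=b$, pass to the limit along admissible pairs with $h\to0$ and $hK\to\infty$, using Lemma 3.2.

The drift is $C^2$ and $\mathcal LV\le C$. So (4.2) has a pathwise unique, non-exploding solution, and its semigroup satisfies $P_tV\le V+Ct$.

Let $W=1-1/V+V/R$, so that $0\le W\le C(1+|x|/R)$. Its first two derivatives are uniformly bounded, so $|\mathcal AW|\le C$. Since $\nabla W=(V^{-2}+R^{-1})\nabla V$, (B.5) gives
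$$\mathcal LW\le C-c\langle x\rangle\quad(q>1),\qquad \mathcal LW\le C-c\min(\langle x\rangle,R)\quad(q=1).$$
There is therefore a fixed closed ball $\mathcal B$ such that
$$\mathcal LW(x)+\mathcal LW(y)\le-c\big(v(x)+v(y)\big)\qquad\text{unless }x,y\in\mathcal B. \tag{B.6}$$

**Step 2: local coupling.** Let $Q_t$ be the semigroup of $L$. Stable densities have integrable derivatives, so scaling gives $\|\nabla Q_tg\|_\infty\le Ct^{-1/\alpha}\|g\|_\infty$. Apply Itô's formula to $Q_{t-t'}g(X_{t'})$, stopped at the exit time $\sigma$ from the unit ball. For $|x|\le1/2$ this gives
$$\|P_t(x,\cdot)-Q_t(x,\cdot)\|\le Ct^{1-1/\alpha}+2\,\mathbb P_x(\sigma\le t).$$
The right side tends to zero uniformly as $t\to0$. Hence there are fixed $t_1,\zeta>0$ such that $\|P_{t_1}(x,\cdot)-P_{t_1}(y,\cdot)\|\le1$ for all $x,y$ in $\mathcal C=[-5\zeta,5\zeta]^d$.

For $x\in\mathcal B$, consider the following event on $[0,t_2]$. Each $L^i$ makes exactly one jump of modulus greater than $\zeta$, this jump is within $3\zeta$ of $-x_i$, and the rest of $L^i$ stays in $[-\zeta,\zeta]$. For a small fixed $t_2$, the event has probability at least $c$, uniformly in $x$.

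On this event $X$ stays in a fixed ball, and the drift moves it by at most $Ct_2\le\zeta$. Thus $P_{t_2}(x,\mathcal C)\ge c$. With $t_0=t_1+t_2$, we obtain a fixed $p_0>0$ such that
$$\|P_{t_0}(x,\cdot)-P_{t_0}(y,\cdot)\|\le2(1-p_0)\qquad(x,y\in\mathcal B). \tag{B.7}$$

**Step 3: time integrals.** Take $g\in C_c^\infty$ with $|g|\le v$. Put
$$G_T=\int_0^TP_tg\,dt,\qquad o_T=\sup_{S\le T}\ \sup_{x,y\in\mathcal B}|G_S(x)-G_S(y)|<\infty .$$
Run two solutions $X,X'$ from $x,y$ with the same noise, until the first time $\sigma$ at which both lie in $\mathcal B$. Dynkin's formula and (B.6) give
$$\mathbb E\int_0^\sigma\big(v(X_t)+v(X_t')\big)dt\le C\big(W(x)+W(y)\big).$$
By the strong Markov property at $\sigma\wedge S$,
$$|G_S(x)-G_S(y)|\le C\big(W(x)+W(y)\big)+o_T\qquad(S\le T). \tag{B.8}$$

On $\mathcal B$ we have $|G_S|\le C$ for $S\le t_0$. For $S>t_0$, write $G_S=G_{t_0}+P_{t_0}G_{S-t_0}$. Couple the two laws in (B.7) maximally, and apply (B.8) when the coupling fails. Since $P_{t_0}W\le C$ on $\mathcal B$, we get $o_T\le C+(1-p_0)o_T$. Therefore
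$$|G_T(x)-G_T(0)|\le C(1+|x|/R)\qquad\text{for all }T. \tag{B.9}$$

If $\tilde\pi$ is invariant, then $\tilde\pi(G_T/T)=\tilde\pi(g)$. By (B.9) and bounded convergence, $G_T(x)/T\to\tilde\pi(g)$ for every $x$. This proves uniqueness.

**Step 4: the residual.** Let $r=\mathcal A^*p-\operatorname{div}(\tilde bp)$. Then $r\in L^1$ and $\int r=0$. We claim that
$$\int p\,(P_Tg-g)=\int r\,G_T .$$
If the drift is in $C_b^2$, differentiating the flow gives $P_tg\in C_b^2$ and $\partial_tP_tg=\mathcal LP_tg$. The claim then follows by integration by parts. In general, cut the drift off outside a large ball containing the support of $p$. This does not change $r$, and non-explosion lets us remove the cut-off.

Since $\int r=0$, (B.9) bounds the right side by $C\int|r|(1+|x|/R)$. Average over $T\in[0,S]$, let $S\to\infty$, and take the supremum over $g$. ∎

### B.4 Proof of Proposition 4.2

We adapt the method of Lamberton and Pagès (2002) and Panloup (2008). Realise the noise in step $n$ as $L_{H_n}-L_{H_{n-1}}$. Put
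$$\mu_N=H_N^{-1}\sum_{n\le N}\eta_n\delta_{w_{n-1}},\qquad Y_t=w_{n-1}+\eta_nB_n+L_t-L_{H_{n-1}}\quad(H_{n-1}<t\le H_n).$$

**A basic identity.** Let $F\in C^2$ have bounded gradient and satisfy $|\nabla^2F|\le C_F/V$. Then, almost surely,
$$\frac{F(w_N)}{H_N}=\frac1{H_N}\sum_{n\le N}\eta_n(\bar B_n\cdot\nabla F)(w_{n-1})+\frac1{H_N}\int_0^{H_N}\mathcal AF(Y_t)\,dt+o(1)\,\mu_N(\bar v). \tag{B.10}$$
To see this, use Taylor's formula for the drift part of each step and Itô's formula for the noise. There are three errors.

1. By (i), $|\eta_nB_n|\le C\eta_n^{3/4}\bar v(w_{n-1})$. For large $n$, $V$ is thus comparable to $V(w_{n-1})$ along the drift step. The Taylor remainder is $O(\eta_n^{3/2}\bar v(w_{n-1}))$.
2. The Itô martingale $M$ is a compensated Poisson integral whose integrand is at most $C|z|$. We have
$$\int_0^\infty\!\!\int\min\Big(\frac{z^2}{(1+t)^2},\frac{|z|}{1+t}\Big)\frac{dz\,dt}{|z|^{1+\alpha}}=C\int_0^\infty\frac{dt}{(1+t)^{\alpha}}<\infty .$$
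So $\int_0^\infty(1+t)^{-1}dM_t$ converges, and Kronecker's lemma gives $M_t/t\to0$.
3. In the randomised case, $\eta_n(B_n-\bar B_n)\cdot\nabla F(w_{n-1})$ is a martingale difference of variance $O(\eta_n^{3/2})$. Since $\sum\eta_n/H_n^2<\infty$, the sum of these terms is $o(H_N)$.

**Tightness.** Choose a smooth $\phi$ with $\phi=0$ on $[0,1]$, $0\le\phi'\le1$, and $\phi'=1$ on $[2,\infty)$. Take $F=\rho\,\phi(V/\rho)\ge0$. Then $|\nabla F|\le C$ and $|\nabla^2F|\le C/\max(V,\rho)$, so $|\mathcal AF|\le C\rho^{1-\alpha}$.

For large $\rho$, (ii) gives $\bar B_n\cdot\nabla F\le-c\bar v1_{V\ge2\rho}$. Also $\mu_N(\bar v)\le C\rho+\mu_N(\bar v1_{V\ge2\rho})$. Hence (B.10) gives
$$\limsup_N\mu_N(\bar v1_{V\ge2\rho})\le C\rho^{1-\alpha}.$$
Let $\rho\to\infty$ through the integers. Almost surely, $(\mu_N)$ is tight and $\bar v$ is uniformly integrable.

**The limit.** Let $\Delta_n^*$ be the supremum of $|L_t-L_{H_{n-1}}|$ over step $n$. Fix $p\in(1,\alpha)$. Then $\mathbb E(\Delta_n^*)^p\to0$ and $\sum(\eta_n/H_n)^p<\infty$. The strong law for independent variables gives $\sum_{n\le N}\eta_n\Delta_n^*=o(H_N)$. Together with (i), this yields
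$$\sum_{n\le N}\eta_n\sup_{H_{n-1}<t\le H_n}|Y_t-w_{n-1}|=o(H_N). \tag{B.11}$$

For $F\in C_c^\infty$, the function $\mathcal AF$ is Lipschitz. So (B.10), (B.11) and (iii) give $\mu_N(\mathcal LF)\to0$. Using a countable dense family of such $F$, we find that almost surely every weak limit $\mu$ satisfies $\mu(\mathcal LF)=0$ for all $F\in C_c^2$.

We now use Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). It applies to an operator on $C_0(\mathbb R^d)$ that has a dense algebra as its domain and obeys the positive maximum principle. It states that a probability measure annihilating the range is the marginal of a stationary solution of the martingale problem. The operator $\mathcal L$ on $C_c^2$ meets these conditions.

Every solution of this martingale problem is a weak solution of (4.2) up to explosion (Kurtz, 2011). Since (4.2) is well posed and does not explode, $\mu$ is invariant. By Proposition 4.1, all weak limits equal the same law $\tilde\pi$.

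Thus $\mu_N(g)\to\tilde\pi(g)$ for continuous $g$ with $g/\bar v$ bounded. By (B.11), $\tilde\nu_N(g)-\mu_N(g)\to0$ for every Lipschitz $g$, including $g=\bar v$. So $\tilde\nu_N\to\tilde\pi$ weakly and $\tilde\nu_N(\bar v)\to\tilde\pi(\bar v)<\infty$, which proves the claim. ∎

### B.5 Proof of Theorem 4.1

Conditions (i) and (iii) of Proposition 4.2 are clear for the grid scheme. Clipping preserves signs and does not increase moduli. By (B.4), the coordinate in (V3) still has modulus at least $cv(x)$ after clipping, once $\eta_n\le1$. Hence (V1)–(V3) give (ii).

For $q=1$ the drift $b_{h,K}$ is bounded, so the conditions also hold without clipping. This proves existence, uniqueness and convergence. It remains to bound the distance.

**Two estimates.** First,
$$|\partial_i^lJ_i(x)|\le C\langle x_i\rangle^{-\alpha-l}e^{-c|x'|}\qquad(l=0,1,2), \tag{B.12}$$
where $x'$ denotes the other coordinates. To prove this, split $\kappa=m\kappa+(1-m)\kappa$ in the first integral of (2.1). The first kernel is integrable and compactly supported, so its contribution decays exponentially. For the second, move all $l+1$ derivatives onto the kernel, which becomes $O(\langle z\rangle^{-\alpha-l})$.

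Let $\chi_\rho=\chi(\cdot/\rho)$ be a smooth cut-off, equal to $1$ for $|x|\le\rho/4$ and to $0$ for $|x|\ge\rho/2$. If $|x|\ge\rho/4$, then $|x_i|\ge\rho/8$ or $|x'|\ge\rho/8$. So (B.12) gives
$$\int\big|\operatorname{div}((1-\chi_\rho)J)\big|\Big(1+\frac{|x|}R\Big)dx\le C\rho^{-\alpha}\Big(1+\frac\rho R\Big).$$

Second, put $\|F\|_*=\sum_{l\le2}\int|\nabla^lF|\langle x\rangle dx$. Since $\int\min(z^2,|z|)\kappa''(z)dz<\infty$, Taylor's formula gives $\int|\mathcal A^*F|\langle x\rangle dx\le C\|F\|_*$.

**A general bound.** Suppose that $\rho\ge R$, and that $p\in C_c^2$ satisfies $\|p-\varphi\|_*\le1/2$ and
$$b_{h,K}\,p=\chi_\rho J+\chi_RE. \tag{B.13}$$
Because $\mathcal A^*\varphi=\operatorname{div}J$, the residual of $p$ equals
$$\mathcal A^*(p-\varphi)+\operatorname{div}((1-\chi_\rho)J)-\operatorname{div}(\chi_RE).$$
Also $|\int p-1|\le\|p-\varphi\|_*$. Proposition 4.1, Lemma 3.2 and the two estimates above give
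$$\|\pi_{h,K}-\pi\|_v\le C\Big(\|p-\varphi\|_*+\frac{\rho^{1-\alpha}}R+\mathcal E+e^{-cR^q}\Big). \tag{B.14}$$

**Any dimension.** Take $\rho=R$ and $p=\chi_R\varphi$. Then (B.13) holds and $\|p-\varphi\|_*\le Ce^{-cR^q}$. So (B.14) gives the bound $C(\mathcal E+R^{-\alpha})$.

**One dimension.** Here we can add a tail that carries the exact flux:
$$p=\chi_R\varphi+(\chi_\rho-\chi_R)\frac J{b_{h,K}} .$$
The drift has no zero on $|x|\ge R/4$, so $p\in C_c^2$, and (B.13) holds. We bound $1/b_{h,K}=\psi/j$ and its first two derivatives on this set.

- For $R/4\le|x|\le R+r_0$, Lemma 3.1(a) and (b) give the bound $CR^{3\alpha}e^{-cR^q}$.
- For $|x|\ge R+r_0$, Lemma 3.1(c) and (B.4) give the bound $C|x|^{2(q-1)}\exp(-cR|x|^{q-1})$.

With (B.12), this yields $\|p-\varphi\|_*\le C\rho^2e^{-c_1R^q}$ for some $c_1>0$. Take $\rho=e^{c_1R^q/4}$ in (B.14). ∎

### B.6 Proof of Theorem 4.2

Write $\tilde b=b_{h,K}$, $\tilde\pi=\pi_{h,K}$ and $D=\|\tilde\pi-\pi\|$. We begin with three consequences of stationarity.

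First, if $F\in C_b^2$ and $\tilde b\cdot\nabla F$ is bounded above, then
$$\tilde\pi(\mathcal LF)=0,\qquad \pi(\mathcal AF)+\int J\cdot\nabla F=0. \tag{B.15}$$
The first identity is Dynkin's formula for the stationary process, with localisation and monotone convergence. The second is integration by parts, justified by (B.12).

Second, if $\nabla F$ has compact support, then (B.15) gives
$$\Big|\int E\cdot\nabla F\Big|=|(\pi-\tilde\pi)(\mathcal LF)|\le C_FD. \tag{B.16}$$

Third, let $\ell\ge4$ and $S_\ell=[\ell,2\ell]\times[-1,1]^{d-1}$. Then
$$\tilde\pi\big((1+|\tilde b|)1_{S_\ell}\big)\ge c\ell^{-\alpha}. \tag{B.17}$$
To prove this, take $F\ge0$ supported in $S_\ell$, with $\|F\|_{C^2}\le C$ and $F=1$ on $[5\ell/4,7\ell/4]\times[-\frac12,\frac12]^{d-1}$. On $S_\ell$ we have $|\mathcal LF|\le C(1+|\tilde b|)$. Outside $S_\ell$ we have $\mathcal LF\ge0$, and $\mathcal LF\ge c\ell^{-\alpha}$ on $[-\frac12,\frac12]^d$. This cube has $\tilde\pi$-mass at least $c$ by Theorem 4.1. Now apply (B.15).

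**The mesh term.** For GL weights, fix $F_0\in C_c^\infty$ with $\int E^*\cdot\nabla F_0\ne0$. By Lemma 3.2 and (B.16), in every dimension,
$$CD\ge ch-C\sup_{\operatorname{supp}F_0}|\tau|\ge ch-Ce^{-cR^q}. \tag{B.18}$$

**Part (a).** Let $\ell\ge R$. On $S_\ell$, (2.2) and $h^\beta\sum_{|k|\le K}|\omega_k|\le CR$ give $1+|\tilde b|\le\exp(CR\ell^{q-1})$. By (B.17),
$$\tilde\pi(S_\ell)\ge c\ell^{-\alpha}\exp(-CR\ell^{q-1}),\qquad\text{while}\qquad\pi(S_\ell)\le Ce^{-c\ell^q}.$$
Take $\ell$ to be a large fixed multiple of $R$. Then $\pi(S_\ell)\le\tilde\pi(S_\ell)/2$, so $D\ge ce^{-CR^q}$.

It remains to show that $D\ge ch$ for GL weights. By (B.18), this holds unless $|\tau(x_0)|\ge c_2h$ at some $x_0\in\operatorname{supp}F_0$, for a fixed $c_2>0$. Suppose that $\tau(x_0)\ge c_2h$; the other sign is handled by reflection.

Write $\tau=\tau_1-\tau_2$, where $\tau_1$ collects the terms with $k>K$. On $[-R/2,R/2]$ both $\tau_1$ and $\tau_2$ are positive. For $x_0\le x\le R/2$, applying (B.2) to each term gives
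$$\tau_1(x)\ge ce^{c(x-x_0)}\tau_1(x_0),\qquad\tau_2(x)\le C\tau_2(x_0)\le C\tau_1(x_0).$$
We know that $\tau_1(x_0)\ge c_2h$ and $|E^\infty|\le Ch$. So there is a large fixed $\ell$ such that $E\le-h$ on $[\ell,\ell+1]$. Apply (B.16) to a fixed non-constant, non-decreasing $F$ whose derivative is supported in this interval. This gives $D\ge ch$.

**Part (b).** It suffices to treat $d=2$. Adding $\frac12\sum_{i\ge3}x_i^2$ to the loss leaves the dynamics of the first two coordinates unchanged.

Choose $n\ge2$ with $(n-1)\delta>\alpha$, and then $0<\gamma<1/(8n)$. Let
$$U(x)=\frac\gamma{16}x_1^2+\frac12(x_2+\gamma x_1)^2+\text{const}.$$
Here $y_i=\partial_iU/\partial_i^2U$. Take a smooth non-decreasing $\phi$ that vanishes on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\phi'=1$ on $[-1,1]$. Put
$$F(x)=\phi(x_1)\phi(x_2),\qquad\Theta=-\tilde b\cdot\nabla F,\qquad\Theta_0=-b\cdot\nabla F.$$
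On the support of $F$ we have $y_1,y_2\ge-C$, so $\tilde b_i\le C$ by Lemma 3.1. Thus $\Theta\ge-C_0$ for a constant $C_0>0$, and (B.15) gives
$$\tilde\pi(\Theta)=\tilde\pi(\mathcal AF)\le\pi(\mathcal AF)+CD=\pi(\Theta_0)+CD. \tag{B.19}$$

*Moments of $\Theta_0$.* The exact flux of a profile is bounded, so $|b_i|\le C\exp\big((\partial_iU)^2/(2\partial_i^2U)\big)$.

- Where $\partial_2F\ne0$ we have $|x_2|\le2$. There $|b_2|\le Ce^{\gamma^2x_1^2/2+C|x_1|}$ and $\varphi\le Ce^{-\gamma x_1^2/16}$.
- Where $\partial_1F\ne0$ we have $|x_1|\le2$. There $|b_1|\le Ce^{4\gamma x_2^2+C|x_2|}$ and $\varphi\le Ce^{-x_2^2/2+C|x_2|}$.

Since $8n\gamma<1$, it follows that $\Theta_0\in L^n(\pi)$.

*The contribution of long jumps.* Let $S=S_\ell$ with $\ell=4R/\gamma$. On $S$ we have $y_2\ge\gamma x_1-1\ge R+r_0$. Lemma 3.1(c) gives
$$-\tilde b_2\ge c\exp\big(R\gamma x_1/2-R/2-R^2/8\big).$$
On $S$ we also have $|\partial_1U|\le\gamma x_1/4+1$. By convexity, $U(x)-U(x-z\mathbf e_1)\le R|\partial_1U(x)|$ for $|z|\le R$. Hence
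$$|\tilde b_1|\le CR^2\exp\big(R\gamma x_1/4+R\big).$$
Because $\gamma x_1\ge4R$, these bounds imply $-\tilde b_2\ge1+|\tilde b_1|$ on $S$. There $\partial_1F=0$ and $\partial_2F\ge2$, so $\Theta\ge1+|\tilde b|$. By (B.17), $\tilde\pi(\Theta1_S)\ge cR^{-\alpha}$.

*Comparison.* Let $B=\{|x|\le R/2\}$, which is disjoint from $S$. Put $M=R^\delta$ and
$$G=(\Theta\wedge M)1_B-C_01_{B^c}.$$
Then $\Theta\ge\Theta1_S+G$ and $|G|\le CM$. Therefore
$$\tilde\pi(\Theta)\ge cR^{-\alpha}+\pi(G)-CMD.$$
By the moment bound and Lemma 3.2,
$$\begin{aligned}\pi(G)&\ge\pi(\Theta_0)-\pi\big((\Theta_0-M)_+\big)-\pi\big((|\Theta_0|+C_0)1_{B^c}\big)-C\int_B|E|\\&\ge\pi(\Theta_0)-C\big(M^{1-n}+e^{-cR^2}+\mathcal E\big).\end{aligned}$$
Combine these inequalities with (B.19), and use $M^{1-n}=o(R^{-\alpha})$:
$$CR^\delta D\ge cR^{-\alpha}-C\mathcal E. \tag{B.20}$$

For GL weights, (B.18) gives $\mathcal E=h\le C(D+e^{-cR^2})$. Substituting in (B.20) gives $D\ge cR^{-\alpha-\delta}$. Then $e^{-cR^2}\le CD$, so also $h\le CD$.

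For BL weights, $U$ is smooth, so Lemma 3.2 holds with any $s'\ge s$ in place of $s$. Since $R\le K\le h^{3-s}$, a large $s'$ gives $\mathcal E\le hR^{-\alpha}$. Then (B.20) again gives $D\ge cR^{-\alpha-\delta}$. ∎

### B.7 Proof of Corollary 4.1

For GL weights, apply Theorem 4.1 with $h=C'(\log K)^{1/q}/K$ and $C'$ large if $d=1$, and with $h=K^{-\alpha/(\alpha+1)}$ if $d\ge2$.

For BL weights and $d\ge2$, take $h=K^{-\delta/\alpha}$, where we may assume $\delta<1$. For large $s$ this pair is admissible and $Kh^{s-\alpha}\le K^{-\alpha}$.

For BL weights and a polynomial on the line, take $h=K^{-(q-1)/q}$. Then $R^q=h^{-q/(q-1)}=K\le h^{-2}$. Use the last statement of Lemma 3.2 in (B.14).

For optimality when $d=1$, fix a small $c'>0$. If $R\le c'(\log K)^{1/q}$, then $e^{-CR^q}\ge K^{-1/2}$. Otherwise $h\ge c'(\log K)^{1/q}/K$. Theorem 4.2(a) gives the claim in both cases.

For $d\ge2$, use Theorem 4.2(b) with $\delta$ arbitrarily small, together with
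$$h+(hK)^{-\alpha-\delta}\ge K^{-(\alpha+\delta)/(\alpha+\delta+1)},\qquad (hK)^{-\alpha-\delta}\ge K^{-\alpha-\delta}.\qquad∎$$

### B.8 Proof of Theorem 4.3

We check the conditions of Proposition 4.2 with $\tilde b=b$ and $\bar v=1$. Condition (i) holds by construction. By (2.1), $\mathbb E\hat b(x)=b(x)$. Since $U$ is bounded below and locally Lipschitz, $\hat b$ is bounded on compact sets, uniformly in $(I,Z)$. This gives (iii).

For (ii), assume $\eta_n\le1$ and condition on $I=i$. The same reasoning, applied to the profile, gives $|\hat b_i|\le C_r$ when $|y_i|\le r$. Now let $y_i\ge r\ge r_0+2$. Since $u'\ge c$ on $[r_0,\infty)$, the following hold:

- $\hat b_i\le0$ when $Z<y_i-r_0$;
- $\hat b_i\le-c$ when $Z\in[1,2]$, an event of fixed positive probability;
- $\hat b_i\le dc_*$ when $Z\ge y_i-r_0$, an event of probability $O(y_i^{1-\alpha})$.

Clipping preserves these bounds. For a large fixed $r$, we therefore have $(\bar B_n)_i\le-c$ when $y_i\ge r$. By symmetry, $(\bar B_n)_i\ge c$ when $y_i\le-r$. Properties (V1)–(V3) now give (ii).

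So the averages converge to the unique invariant law $\tilde\pi$ of the exact dynamics. To identify it, apply Proposition 4.1 with $p=\chi_R\varphi$. The calculation leading to (B.14), now with $E=0$ and $\rho=R$, gives $\|\tilde\pi-\pi\|\le CR^{-\alpha}$ for every $R\ge R_0$. Hence $\tilde\pi=\pi$. ∎
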